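\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Evolutionarily Stable Preferences and the Inner Core]{Evolutionarily Stable Preferences and the Inner Core in Multi-player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Evolution of preferences, multi-mutation stability, replicator dynamic, inner core, multi-player games}

\begin{abstract}
We study the evolution of observable preferences in $n\geq 2$ populations matched to play a finite game. We determine exactly which configurations are stable under the replicator dynamic, uniformly over all finite groups of mutants. They are those in which all incumbent matches yield one fitness vector and, under some positive welfare weights, every coalitional deviation costs the deviators at least as much as it changes the fitness of the other players. In every other configuration, arbitrarily rare mutants can make an incumbent type arbitrarily rare. When externalities are strictly monotone, the stable fitness vectors are exactly the pure-payoff profiles in a refinement of the inner core. We also characterize the weaker, static notion of infinite-order stability for algebraic data, and show that it is then decidable. In a three-player example, it holds if and only if a payoff is transcendental.
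\end{abstract}
\maketitle

\section{Introduction}

In the \emph{indirect evolutionary approach} of \citet{GY}, preferences determine behavior, and the material consequences of behavior determine which preferences spread. When preferences are observable, mutants can recognize one another and coordinate \citep{Rob}. Stable outcomes must therefore be efficient \citep{DEY}. With several populations, mutants can also coordinate within a subset of the player roles, and they begin to resemble the coalitions of cooperative game theory \citep{TJ24}.

\citet{TJ} develop this idea by letting many mutant types enter together. For $n$ populations, they show that stability against any number of types requires efficiency among correlated strategies, provided that payoffs and mixing probabilities are rational. They also give sufficient conditions, such as \emph{strict union equilibrium}, and they point to an analogy with the core. A wide gap remains between the two sides. In particular, each of their sufficient conditions for $n$ populations requires a strict Nash equilibrium of the material game, which rules out cooperation in a prisoner's dilemma. Their criterion is also static. It declares an invasion defeated once one mutant type does badly, and it does not follow the other types afterwards. The motivating question thus remains: \emph{which incumbent populations actually survive every small invasion, and is the answer a core?}

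We answer the first part for every finite game and every number of populations. Let selection follow the replicator dynamic, and require one invasion barrier for all finite groups of mutants. Theorem~\ref{thm:main} is then a dichotomy. Either there are positive welfare weights under which no coalitional deviation pays, in which case the populations remain near their initial state forever, or arbitrarily rare mutants can drive an incumbent type arbitrarily close to extinction. The incumbents may be polymorphic, they may mix, and the payoffs are arbitrary real numbers.

The second alternative is the difficult one. When the weights do not exist, a separation argument produces deviations by different coalitions that are profitable only in combination. Coalitions of different sizes meet with probabilities of different orders, and selection keeps changing those probabilities. We construct a finite group of mutants, all present from the start, whose members rise in successive waves and carry out the deviations in a prescribed order.

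For the second part of the question, suppose that each player has an action that is worst for all the others. Theorem~\ref{thm:core} then places every stable fitness vector in the \emph{inner core}. If externalities are strictly monotone, it identifies the stable fitness vectors exactly, in terms of the material game alone. As applications, we obtain the stability of full cooperation in multi-player prisoner's dilemmas and, under standard concavity assumptions, of Walrasian allocations that no proper coalition can supply on its own.

Finally, we return to the static criterion. It is strictly weaker than dynamic stability (Example~\ref{ex:gap}). For algebraic data, Theorem~\ref{thm:static} shows that it is equivalent to stability against a single mutant type per population with access to public lotteries, and hence that it is decidable. The restriction is necessary: in Theorem~\ref{thm:trans}, an outcome is infinite-order stable exactly when one payoff is transcendental.

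Several ingredients come from earlier work. The inner core goes back to \citet{SS}. Its relation to randomized blocking by a mediator is developed by \citet{Mye}, \citet{Qin} and \citet{CM}. Here no mediator exists, and selection takes over that role. Relative entropy is the standard Lyapunov function for the replicator dynamic \citep{BW}. \citet{CGH} study the gap between static and dynamic stability for several species, \citet{vV} studies invasions prepared by neutral mutants, and \citet{Nor} studies preference dynamics in symmetric $2\times2$ games. The use of indifferent mutants with cyclic labels follows \citet{TJ}, and is a form of jointly controlled lottery \citep{AM}. The role of algebraic numbers in such lotteries was found by \citet{KW}.\footnote{They show that finitely many messages robustly generate exactly the rational biases with two parties and exactly the algebraic biases with three or more. We need algebraic proportions for coalitions of two as well, and use a different construction.}

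Section~\ref{sec:basic} sets out the model. Sections~\ref{sec:dyn} and~\ref{sec:stat} treat dynamic and static stability, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{sec:proofs}.

\section{Basic Notions and Notation}\label{sec:basic}

\subsection*{The Underlying Game and Configurations}

We use the multi-population model of \citet{TJ}. Let $N=\{1,\dots,n\}$ with $n\geq2$. Player~$i$ has a finite action set $A_i$ and a material payoff, or fitness, $\pi_i\colon\prod_jA_j\to\R$, extended to mixed profiles by expectation. Write $\pi=(\pi_1,\dots,\pi_n)$. A \emph{type} is a von Neumann--Morgenstern utility function on $\prod_jA_j$. Constant functions are called \emph{indifferent}, and different constants count as different types.

Population~$i$ has a type distribution $\mu_i$ with finite support $I_i$, whose members are the \emph{incumbents}. A \emph{match} consists of one type from each population, drawn independently and observed by all. A \emph{configuration} $(\mu,b)$ assigns to each match $\bs\theta\in\prod_iI_i$ a Nash equilibrium $b(\bs\theta)$ of the game defined by its types. If $\pi(b(\bs\theta))$ is the same vector $v$ for all $\bs\theta$, we call $v$ the \emph{fitness vector} of the configuration.

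\subsection*{Entry of Mutants}

An \emph{entry} consists of finite sets $M_i$ of \emph{mutant} types, disjoint from $I_i$ and not all empty, and an extension $\tilde b$ of $b$ that assigns a Nash equilibrium to every match in $\prod_i(I_i\cup M_i)$. A \emph{state} $x$ lists a distribution $x_i$ on $I_i\cup M_i$ for each $i$. The fitness of type $s_i$ is
\[
\varPi_{s_i}(x)=\sum_{\bs s_{-i}}\Bigl(\prod_{j\neq i}x_j(s_j)\Bigr)\pi_i\bigl(\tilde b(s_i,\bs s_{-i})\bigr).
\]
Write $\eps_i=x_i(M_i)$. An \emph{entry state} has the form $x_i=(1-\eps_i)\mu_i+\eps_i\upsilon_i$. Here $\eps_i\in(0,1)$ and $\upsilon_i$ has support $M_i$ if $M_i\neq\varnothing$, while $x_i=\mu_i$ otherwise. The \emph{size} of an entry state is $\max_i\eps_i$.

\begin{Def}[\citealp{TJ}]\label{def:static}
A configuration is \emph{stable of order $m$} if, for every entry with $\max_i|M_i|=m$ and every $\upsilon$, one of the following holds at each entry state of sufficiently small size.
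\begin{enumerate}[label=(S\arabic*)]
\item Some mutant type earns strictly less than every incumbent type of its population.
\item Within each population, all types earn the same fitness.
\end{enumerate}
It is \emph{infinite-order stable} if it is stable of every order.
\end{Def}

Note that the barrier in this definition may depend on the entry and on $\upsilon$.

\section{The Dynamic Case}\label{sec:dyn}

\subsection*{Evolutionary Stability}

After an entry, let the state follow the replicator dynamic
\begin{equation}\label{eq:rep}
\dot x_i(s)=x_i(s)\Bigl(\varPi_s(x)-\sum_{r\in I_i\cup M_i}x_i(r)\varPi_r(x)\Bigr).
\end{equation}

\begin{Def}
A configuration $(\mu,b)$ is \emph{dynamically stable} if for every $\delta>0$ there is $\eta>0$ such that, for every entry and every entry state of size below $\eta$, we have $\|x_i(t)-\mu_i\|_1<\delta$ for all $i$ and all $t\geq0$. It is \emph{displaceable} if for every $\eta>0$ there are an entry and an entry state of size below $\eta$ from which the share of some incumbent type falls below $\eta$ at some time.
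\end{Def}

Displaceability is much more than the failure of dynamic stability. For monomorphic incumbents, it means that mutants take over almost all of some population.

A \emph{deviation} is a pair $(H,\bs\sigma)$, where $\varnothing\neq H\subseteq N$ and $\bs\sigma$ is a mixed profile such that, for each $j\notin H$, the strategy $\sigma_j$ is a best reply to $\bs\sigma_{-j}$ for some incumbent type $\theta_j\in I_j$. These are the outcomes that can arise when mutants occupy exactly the roles in $H$.

\begin{Def}
A configuration is \emph{supported} by weights $\lambda\in\R^n_{++}$ if it has a fitness vector $v$ and every deviation $(H,\bs\sigma)$ satisfies
\begin{equation}\label{eq:supp}
\sum_{i\in H}\lambda_i\bigl(v_i-\pi_i(\bs\sigma)\bigr)\;\geq\;\sum_{j\notin H}\bigl|\pi_j(\bs\sigma)-v_j\bigr|.
\end{equation}
\end{Def}

For $H=N$, this says that $v$ maximizes a positively weighted sum of fitnesses. For smaller coalitions, it says that no deviation pays under the same weights. The right-hand side also excludes harming outsiders at negligible cost. Since $\lambda$ can be scaled up, the coefficient $1$ on that side is only a normalization.

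\subsection*{Stability Results}

\begin{thm}\label{thm:main}
Let $(\mu,b)$ be any configuration in any finite $n$-player game.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $(\mu,b)$ is supported by some $\lambda$, then it is dynamically stable. There is a barrier, depending only on $\mu$ and $\lambda$, such that from every entry state of smaller size
\begin{equation}\label{eq:prod}
\prod_{i\in N}\bigl(1-\eps_i(t)\bigr)^{\lambda_i}\geq\prod_{i\in N}\bigl(1-\eps_i(0)\bigr)^{\lambda_i}\qquad\text{for all }t\geq0.
\end{equation}
Moreover, $(\mu,b)$ is infinite-order stable, with one barrier for all entries and all $\upsilon$.
\item If $(\mu,b)$ is not supported by any $\lambda$, then it is displaceable.
\end{enumerate}
In particular, a configuration is dynamically stable if and only if it is supported.
\end{thm}

The proof of (i) also covers mutants arriving at several dates, provided that the total share introduced is small. In (ii), a single arrival suffices.

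Static stability does not prevent displacement. \citet{TJ} prove that a pure profile is the outcome of an infinite-order stable configuration if two conditions hold. First, no correlated strategy Pareto dominates it. Second, every deviation by a proper coalition, with the other players' actions fixed, strictly lowers the coalition's total fitness.

\begin{example}\label{ex:gap}
Let $A_1=A_2=\{o,p,q\}$ and $A_3=\{o,q\}$. In the tables, player~3 chooses the matrix, and $*$ stands for $(-4,-4,-4)$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$o$}&\multicolumn{1}{c}{$p$}&\multicolumn{1}{c}{$q$}\\\cline{2-4}
$o$&$0,0,0$&$*$&$*$\\\cline{2-4}
$p$&$*$&$1,-2,-4$&$*$\\\cline{2-4}
$q$&$*$&$*$&$*$\\\cline{2-4}
\multicolumn{1}{c}{}&\multicolumn{3}{c}{$o$}
\end{tabular}\qquad
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$o$}&\multicolumn{1}{c}{$p$}&\multicolumn{1}{c}{$q$}\\\cline{2-4}
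$o$&$*$&$*$&$*$\\\cline{2-4}
$p$&$*$&$1,-2,-4$&$*$\\\cline{2-4}
$q$&$*$&$*$&$-1,3,1$\\\cline{2-4}
\multicolumn{1}{c}{}&\multicolumn{3}{c}{$q$}
\end{tabular}
\end{center}
The profile $(o,o,o)$ uniquely maximizes $5\pi_1+\pi_2+\pi_3$, and every proper coalition loses in total by leaving it. It is therefore infinite-order stable.

Now take any configuration with this outcome. Whatever the incumbents in population~3 prefer, the coalition $\{1,2\}$ has a deviation with payoffs $(1,-2,-4)$. So \eqref{eq:supp} requires $2\lambda_2-\lambda_1\geq4$. The deviation of $N$ to $(q,q,q)$ requires $\lambda_1\geq3\lambda_2+\lambda_3$. These inequalities are incompatible with $\lambda\in\R^3_{++}$, so every such configuration is displaceable. Mutant pairs move fitness from population~2 to population~1, and mutant triples return it with a surplus. The static test misses this because, for fixed $\upsilon$ and $\tilde b$, triples become negligible relative to pairs.
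\end{example}

\subsection*{The Inner Core}

We next ask which fitness vectors are dynamically stable for \emph{some} incumbent preferences.

\begin{Def}
Fix a pure profile $\bs d$. A vector $v$ in the convex hull of the pure-payoff profiles is in the \emph{inner core relative to $\bs d$} if there is $\lambda\in\R^n_{++}$ such that
\begin{equation}\label{eq:ic}
\sum_{i\in H}\lambda_i\pi_i(\bs a_H,\bs d_{-H})\leq\sum_{i\in H}\lambda_iv_i
\end{equation}
for all nonempty $H\subseteq N$ and all pure $\bs a_H$. It is in the \emph{refined inner core} if $\lambda$ can be chosen so that equality in \eqref{eq:ic} occurs only when $\pi_j(\bs a_H,\bs d_{-H})=v_j$ for all $j\notin H$.
\end{Def}

The refinement concerns only ties for proper coalitions. Call $\bs d$ a \emph{threat profile} if $\pi_i(d_j,\bs a_{-j})\leq\pi_i(\bs a)$ for all $\bs a$ and all $i\neq j$. In that case \eqref{eq:ic} defines the usual inner core of the coalitional game in which each coalition gets what it can guarantee. The game has \emph{strictly monotone externalities} if each $A_j$ can be linearly ordered so that $\pi_i$ is strictly increasing in $a_j$ for all $i\neq j$. The lowest actions then form a threat profile. Standard public-goods games have this form, as do Cournot games with positive outputs and strictly decreasing inverse demand, once the order of the outputs is reversed.

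\begin{thm}\label{thm:core}
Let $\bs d$ be a pure profile of a finite game.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\bs a^*$ is pure and $\pi(\bs a^*)$ is in the refined inner core relative to $\bs d$, then $\bs a^*$ is the outcome of a dynamically stable monomorphic configuration.
\item If $\bs d$ is a threat profile, then the fitness vector of every dynamically stable configuration is in the inner core relative to $\bs d$.
\item If externalities are strictly monotone and $\bs d$ consists of the lowest actions, then the fitness vectors of dynamically stable configurations are exactly the pure-payoff profiles in the refined inner core relative to $\bs d$.
\end{enumerate}
\end{thm}

A strict union equilibrium is a profile from which every coalition strictly loses in total by deviating. It is covered by (i) with $\bs d=\bs a^*$ and equal weights. Other choices of $\bs d$ reach outcomes that are not Nash equilibria of the material game.

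\begin{example}
Each player may pay $C>0$ to give $B$ to every other player, and $(n-1)B>C$. A coalition of size $h$ with $k$ contributors, facing no outside contributions, earns $k((h-1)B-C)$ in total. This is at most $h((n-1)B-C)$, and strictly less if $h<n$. Full cooperation is therefore dynamically stable for suitable preferences.
\end{example}

\begin{example}
Consider an exchange economy with nonzero endowments $\omega_i$ and continuous, strictly concave, strictly increasing fitness functions $u_i$. Let $(p,y^*)$ be a Walrasian equilibrium with $\sum_{i\in H}y_i^*\neq\sum_{i\in H}\omega_i$ for every nonempty proper $H$. Each player chooses from a finite menu of gifts out of her endowment. Suppose that the menus allow the empty gifts $\bs d$ and a profile producing $y^*$.

By the Kuhn--Tucker theorem, $y^*_i$ uniquely maximizes $\lambda_iu_i(y)-p\cdot y$ for some $\lambda_i>0$. The bundles $y_i$ resulting from $(\bs a_H,\bs d_{-H})$ therefore satisfy
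\[
\sum_{i\in H}\lambda_i\bigl(u_i(y_i)-u_i(y_i^*)\bigr)\leq p\cdot\sum_{i\in H}(y_i-\omega_i)\leq0 .
\]
Equality throughout would force $y_i=y^*_i$ on $H$ and $\sum_{i\in H}y_i=\sum_{i\in H}\omega_i$, so it is impossible for proper $H$. Hence $y^*$ is dynamically stable for suitable preferences.
\end{example}

\section{The Static Case}\label{sec:stat}

\subsection*{Evolutionary Stability}

With a single population, \citet{TJ} show that stability of order $n+1$ implies stability of all orders. They leave open whether a similar reduction exists for several populations. We obtain a reduction to order one, after allowing lotteries.

\begin{Def}
A \emph{lottery entry} introduces one indifferent type into each of some nonempty set of populations. To every match containing a mutant, it assigns a finitely supported lottery over the Nash equilibria of that match. Fitness is computed in expectation. A configuration is \emph{lottery stable} if, for every lottery entry, (S1) or (S2) holds at each entry state of sufficiently small size.
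\end{Def}

\subsection*{Stability Results}

We say that the \emph{data are algebraic} if the material payoffs, the incumbents' utilities, and the probabilities in $\mu$ and $b$ are real algebraic numbers.

\begin{thm}\label{thm:static}
Every lottery stable configuration is infinite-order stable. If the data are algebraic, then the converse holds, and infinite-order stability is decidable.
\end{thm}

The converse cannot be extended to arbitrary real payoffs.

\begin{thm}\label{thm:trans}
Let $\xi>0$, let $A_1=A_2=\{o,p,q\}$, and let player~3 have a single action. Set
\[
\pi(o,o)=(0,0,0),\qquad\pi(p,p)=(1,-1,-1),\qquad\pi(q,q)=(-\xi,\xi,-1),
\]
and let all other profiles pay $(-1,-1,-1)$. No configuration with outcome $(o,o)$ is lottery stable. Some configuration with this outcome is infinite-order stable if and only if $\xi$ is transcendental.
\end{thm}

Thus no finite Boolean combination of polynomial inequalities in the payoffs can characterize infinite-order stability. Dynamic stability, in contrast, is such a condition, by \eqref{eq:supp} and the Tarski--Seidenberg theorem.

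\section{Conclusion}\label{sec:concl}

The connection between preference evolution and cooperative game theory becomes exact when selection is allowed to run. A configuration survives all small invasions precisely when one vector of welfare weights deters every coalition in the sense of \eqref{eq:supp}. In games with a threat profile, the relevant core is the inner core. The weights measure the rates at which mutants can exchange abundance in one population for abundance in another.

Three limits should be noted. First, the displacing group in Theorem~\ref{thm:main} depends on $\eta$ and uses indifferent types, and we do not characterize Lyapunov stability against each fixed group separately. Second, we consider only the replicator dynamic and multi-population matching. Third, although Theorem~\ref{thm:main} characterizes stable configurations in all finite games, our exact description of stable fitness vectors without reference to preferences requires strictly monotone externalities.

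\appendix
\section{Proofs of Theorems}\label{sec:proofs}

When a fitness vector $v$ exists, we write $w=\pi(\bs\sigma)-v$ for the excess payoff of a profile $\bs\sigma$. All mutants that we construct are indifferent. Such a mutant \emph{copies} an incumbent type if play in its matches is given by $b$ after substituting that type for it. This play is a Nash equilibrium. By \emph{default play} we mean that all mutants in each population copy one fixed incumbent type. Default play has excess payoff zero.

\subsection*{Proof of Theorem~\ref{thm:main}(i)}

For a match $\bs s$, let $x(\bs s)$ be its probability, $H(\bs s)$ the set of roles held by mutants, and $w(\bs s)$ its excess payoff. Put
\[
G_i=\sum_{\bs s:\,i\in H(\bs s)}x(\bs s)w_i(\bs s)=\sum_{s\in M_i}x_i(s)(\varPi_s-v_i),\qquad L_i=\sum_{\bs s:\,i\notin H(\bs s)}x(\bs s)|w_i(\bs s)|.
\]
Each match containing a mutant yields a deviation, and the other matches have $w=0$. Averaging \eqref{eq:supp} gives the first inequality below, and the triangle inequality gives the second:
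\begin{equation}\label{eq:GL}
\sum_i\lambda_iG_i\leq-\sum_iL_i,\qquad\sum_{\theta\in I_i}x_i(\theta)|\varPi_\theta-v_i|\leq L_i.
\end{equation}
Let $V(x)=\sum_i\lambda_i\sum_{\theta\in I_i}\mu_i(\theta)\log(\mu_i(\theta)/x_i(\theta))$. By \eqref{eq:rep} and \eqref{eq:GL},
\[
\dot V=\sum_i\lambda_i\Bigl(G_i+\sum_{\theta\in I_i}\bigl(x_i(\theta)-\mu_i(\theta)\bigr)(\varPi_\theta-v_i)\Bigr)\leq\sum_iL_i\Bigl(\lambda_i\max_{\theta\in I_i}\Bigl|1-\frac{\mu_i(\theta)}{x_i(\theta)}\Bigr|-1\Bigr).
\]
Pinsker's inequality gives $V\geq\frac12\sum_i\lambda_i\|x_i-\mu_i\|_1^2$. Hence $\dot V\leq0$ whenever $V<c$, for some $c>0$ depending only on $\mu$ and $\lambda$. By Jensen's inequality, $V\geq-\sum_i\lambda_i\log(1-\eps_i)$, with equality at entry states. Dynamic stability and \eqref{eq:prod} follow. A later arrival that replaces a fraction $\eps$ of population~$i$ raises $V$ by exactly $-\lambda_i\log(1-\eps)$, which justifies the comment after the theorem.

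Now suppose that (S1) fails at an entry state. Each mutant then earns at least as much as some incumbent of its population. So \eqref{eq:GL} gives
\[
G_i\geq-\frac{\eps_iL_i}{\min_{\theta\in I_i}x_i(\theta)}\geq-\frac{L_i}{2\lambda_i},
\]
where the last step holds below a barrier depending only on $\mu$ and $\lambda$. The first inequality in \eqref{eq:GL} now forces all $L_i$ to vanish. Thus every incumbent earns $v_i$ and every mutant earns at least $v_i$. Since $\sum_i\lambda_iG_i\leq0$, every mutant earns exactly $v_i$, and (S2) holds.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(ii)}

We first dispose of configurations without a fitness vector. The static half of the next lemma is due to \citet{TJ24}.

\begin{lem}\label{lem:const}
A configuration without a fitness vector is displaceable and is not stable of order one.
\end{lem}

\begin{proof}
There are $\bs\theta$, $i$, $j$ and $\theta_i'\in I_i$ with $\Delta=\pi_j(b(\bs\theta))-\pi_j(b(\theta_i',\bs\theta_{-i}))>0$.

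Suppose first that this happens with $j=i$. Introduce a mutant $s_i$ that copies $\theta_i'$, except that $b(\bs\theta)$ is played in the match $(s_i,\bs\theta_{-i})$. Then $\varPi_{s_i}-\varPi_{\theta_i'}=\Delta\prod_{k\neq i}x_k(\theta_k)$. Both (S1) and (S2) fail at every entry state. If all incumbent shares stayed at least $\eta$, then $\log(x_i(s_i)/x_i(\theta_i'))$ would grow at least linearly while remaining below $\log(1/\eta)$. This is impossible.

Otherwise, no player's payoff under $b$ depends on her own type, and $j\neq i$. Let $s_i$ copy $\theta_i'$ and let $s_j$ copy $\theta_j$, except that $b(\bs\theta)$ is played in the match $(s_i,s_j,\bs\theta_{-ij})$. Then
\[
\varPi_{s_i}=\varPi_{\theta_i'},\qquad\varPi_{s_j}-\varPi_{\theta_j}=\Delta\,x_i(s_i)\prod_{k\neq i,j}x_k(\theta_k).
\]
Again (S1) and (S2) fail. The ratio $x_i(s_i)/x_i(\theta_i')$ is constant in time. If all incumbent shares stayed at least $\eta$, then $x_i(s_i)$ would be bounded away from zero, and $\log(x_j(s_j)/x_j(\theta_j))$ would give the same contradiction.
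\end{proof}

From now on, suppose that $(\mu,b)$ has a fitness vector $v$ but is not supported. Call a deviation \emph{closed} if $w_j\leq0$ for all $j\notin H$. Call it \emph{active} if, in addition, $|H|\geq2$ and $w_h>0$ for some $h\in H$. Given $\tau>0$, the \emph{return} of a closed deviation is the vector $\rho$ with $\rho_i=w_i$ for $i\in H$ and $\rho_j=\tau|w_j|$ for $j\notin H$.

\begin{lem}\label{lem:sep}
For all $\tau,R>0$ there are finitely many closed deviations, with returns $\rho^k$, and numbers $c_k>0$ such that $u=\sum_kc_k\rho^k$ satisfies
\[
\max_iu_i\geq R,\qquad\min_iu_i\geq-\tau/2.
\]
They can be chosen so that either there is only one deviation or all of them are active.
\end{lem}

\begin{proof}
Suppose not. Let $K$ be the convex cone generated by $0$ and the returns of active deviations. If the closure of $K-\R^n_+$ contained a point $y$ of the unit simplex, some $u\in K$ would satisfy $u\geq2nRy-\min\{R,\tau/2\}\bs1$. That is excluded. Strict separation of this closed cone from the simplex gives $\lambda\in\R^n_{++}$ with $\lambda\cdot\rho\leq0$ for all active deviations. For these deviations,
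\[
-\sum_{i\in H}\lambda_iw_i\geq\tau\Bigl(\min_i\lambda_i\Bigr)\sum_{j\notin H}|w_j|.
\]
So all large multiples of $\lambda$ satisfy \eqref{eq:supp} for all active deviations.

Consider a closed deviation that is not active. If it had a positive coordinate $w_h$, then $H=\{h\}$, and a multiple of its return would serve as $u$. Hence $w\leq0$. Put $m=\max_{j\notin H}|w_j|$, with $m=0$ if $H=N$. If $m>0$, the vector $R\rho/(\tau m)$ has a coordinate equal to $R$, so it must have a coordinate below $-\tau/2$. Thus $\max_{i\in H}|w_i|\geq\tau^2m/(2R)$, which is also true if $m=0$. One large multiple of $\lambda$ therefore satisfies \eqref{eq:supp} for all closed deviations. Rename it $\lambda$, and take all $\lambda_i\geq1$.

For an arbitrary deviation $(H,\bs\sigma)$, put $H'=H\cup\{j:w_j>0\}$. Then $(H',\bs\sigma)$ is a closed deviation, so
\[
-\sum_{i\in H}\lambda_iw_i\geq\sum_{j\in H'\setminus H}\lambda_jw_j+\sum_{j\notin H'}|w_j|\geq\sum_{j\notin H}|w_j|.
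\]
Hence the configuration is supported, a contradiction.
\end{proof}

\subsubsection*{Programs}
Fix nonempty finite sets $M_i$, whose elements we now call \emph{families}. A \emph{stage} consists of a closed deviation $(H,\bs\sigma)$ and nonempty sets $S_i\subseteq M_i$ for $i\in H$. For $j\notin H$, it also specifies $S_j=\{\theta_j\}$, where $\sigma_j$ is a best reply for the incumbent $\theta_j$. Define
\[
\phi(x)=\prod_{i\in N}x_i(S_i),\qquad g_{i,s}(x)=w_i\,x_i(s)\bigl(\bs1_{S_i}(s)-x_i(S_i)\bigr)\prod_{j\neq i}x_j(S_j).
\]
Then $g$ is the replicator field when the matches in $\prod_iS_i$ play $\bs\sigma$ and all other matches use default play. Put $z_i(x)=-\log x_i(I_i)$. Summing $g_{i,s}$ over $s\in I_i$ shows that, along $\dot x=g(x)$,
\begin{equation}\label{eq:z}
\dot z=\phi(x)F(z),\qquad F_i(z)=\begin{cases}w_i&\text{if }i\in H,\\|w_i|(e^{z_i}-1)&\text{if }i\notin H.\end{cases}
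\end{equation}
A \emph{program} is a finite list of stages, all with active deviations, together with positive integer speeds $\kappa_k$. Its dynamic is $\dot x=\sum_k\kappa_kg^k(x)$.

\begin{lem}\label{lem:prog}
Every trajectory of a program from an entry state is, up to a linear change of time, the trajectory of incumbent and family shares under \eqref{eq:rep}, for some entry and some entry state of the same size.
\end{lem}

\begin{proof}
For the empty program, use default play. Otherwise let $q=\sum_k\kappa_k$, and partition $\mathbb Z/q\mathbb Z$ into sets $\Lambda_k$ of size $\kappa_k$. Split each family equally into $q$ indifferent types labeled by $\mathbb Z/q\mathbb Z$. A match plays $\bs\sigma^k$ if its families and incumbents lie in $\prod_iS^k_i$ and the labels of its mutants sum to an element of $\Lambda_k$. All other matches use default play.

Suppose that labels are uniform within every family. Since $|H_k|\geq2$, each participant in stage~$k$ faces at least one mutant with a uniform label. A member of the family, or the incumbent type, $s$ in population~$i$ therefore has fitness
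\[
v_i+\frac1q\sum_k\kappa_kw^k_i\bs1_{S^k_i}(s)\prod_{j\neq i}x_j(S^k_j).
\]
This does not depend on the label. So labels remain uniform, and the shares follow the program at speed $1/q$.
\end{proof}

Suppose, for a contradiction, that $(\mu,b)$ is not displaceable. Then there is $\eta\in(0,1)$ such that, from every entry state of size below $\eta$, all incumbent shares stay at least $\eta$. By Lemma~\ref{lem:prog}, the same holds for programs. Let $Z$ be the closure of the set of vectors $z(x(T))$, taken over all programs, all entry states of size below $\eta$, and all $T\geq0$. Then
\begin{equation}\label{eq:Z}
Z\subseteq[0,\log(1/\eta)]^n.
\end{equation}
The next lemma is the main step. It appends to a program a very fast stage that stays dormant until a chosen time.

\begin{lem}\label{lem:relay}
Let $F$ be the field \eqref{eq:z} of an active deviation, and let $\zeta\colon[0,c]\to(0,\infty)^n$ solve $\zeta'=F(\zeta)$. If $\zeta(0)\in Z$, then $\zeta(c)\in Z$.
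\end{lem}

\begin{proof}
Take a program with vector field $f$, a trajectory $\bar x$ from an entry state of size below $\eta$, and a time $T$ such that $z(\bar x(T))$ is close to $\zeta(0)$. Choose $h\in H$ with $w_h>0$, and add a new family $s^+$ to $M_h$. Append a stage with the given deviation, with $S_h=\{s^+\}$ and $S_i=M_i$ for $i\in H\setminus\{h\}$, and with speed $\kappa$. The new dynamic is $\dot x=f(x)+\kappa g(x)$.

Write $p=x_h(s^+)$ and $\phi=pP$, where $P=\prod_{i\neq h}x_i(S_i)$. Regard $\bar x$ as a trajectory with $p=0$. Positive shares stay positive, so $a=\frac12\min_{[0,T]}P(\bar x)>0$. There is a constant $L$, independent of $\kappa$, such that $f$ is $L$-Lipschitz, $|f_{h,s^+}|\leq Lp$ and $\|g\|\leq L\phi$.

\smallskip\noindent\emph{Step 1: the dormant period.}
Fix a small $\gamma\in(0,1/2)$ and let $\kappa\geq4L/(aw_h)$. Start from $\bar x(0)$, with a fraction $p_0$ of population~$h$ replaced by $s^+$. For $0<p_0\leq\gamma$ and small $\gamma$, this is an entry state of size below $\eta$. The quantity $\max_{[0,T]}p$ is continuous in $p_0$. It vanishes at $p_0=0$ and is at least $\gamma$ at $p_0=\gamma$. Choose $p_0\in(0,\gamma]$ for which it equals $\gamma$.

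On any initial segment of $[0,T]$ on which $P\geq a$,
\[
\dot p\geq\kappa w_h(1-p)\phi-Lp\geq\tfrac14\kappa w_h\phi>0.
\]
The integral of $\kappa\|g\|$ over the segment is therefore at most $4L\gamma/w_h$. Gronwall's inequality gives $\|x(t)-\bar x(t)\|\leq C\gamma$ there, with $C$ independent of $\kappa$ and $\gamma$. For small $\gamma$ this bound implies $P>a$, so by continuity it holds on all of $[0,T]$. As $p$ is increasing, we conclude that
\[
p(T)=\gamma,\qquad\|x(T)-\bar x(T)\|\leq C\gamma.
\]

\smallskip\noindent\emph{Step 2: the fast period.}
Keep $\gamma$ fixed, and let $\kappa\to\infty$ along a subsequence on which $x(T)$ converges. The path $r\mapsto x(T+r/\kappa)$ solves $x'=g(x)+f(x)/\kappa$. So it converges, uniformly on bounded intervals, to a solution $\hat x$ of $\hat x'=g(\hat x)$. Along $\hat x$, all incumbent shares are at least $\eta$, and $z(\hat x(r))\in Z$. Moreover, $p\geq\gamma$, since $p'=w_h(1-p)\phi\geq0$.

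Let $\hat\zeta$ solve $\hat\zeta'=F(\hat\zeta)$ from $z(\hat x(0))$. By our choices of $\bar x$ and $\gamma$, this initial point can be made arbitrarily close to $\zeta(0)$. Then $\hat\zeta$ is defined on $[0,c]$, is uniformly close to $\zeta$, and has coordinates bounded away from zero. By \eqref{eq:z}, $z(\hat x(r))=\hat\zeta\bigl(\int_0^r\phi\bigr)$ as long as the integral is at most $c$. During that time,
\[
\phi\geq\gamma\,\eta^n\prod_{i\in H\setminus\{h\}}(1-e^{-z_i}),
\]
which is bounded away from zero. So the integral reaches $c$, and $\hat\zeta(c)\in Z$. Since $\hat\zeta(c)$ can be made arbitrarily close to $\zeta(c)$ and $Z$ is closed, $\zeta(c)\in Z$.
\end{proof}

We can now finish the proof. Choose $0<2\tau<\eta$ and $R>\max\{2\tau,\log(1/\eta)\}$. Take the deviations of Lemma~\ref{lem:sep}, with fields $F^k$, and an integer $Q$ with $\sum_kc_k\|\rho^k\|_\infty/Q<\tau/2$. Define a path $\zeta$ from $2\tau\bs1$ as follows. Follow each $F^k$ in turn for time $c_k/Q$, and repeat this cycle $Q$ times. Stop as soon as a coordinate equals $R$.

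Let $\ell$ be the polygonal path from $2\tau\bs1$ with the same schedule and with velocities $\rho^k$. After $m$ cycles, $\ell=2\tau\bs1+(m/Q)u\geq\frac32\tau\bs1$. Within a cycle, each coordinate moves by less than $\tau/2$. So all coordinates of $\ell$ stay above $\tau$. Also $F^k(z)\geq\rho^k$ whenever $z\geq\tau\bs1$. It follows that $\zeta\geq\ell$ until $\zeta$ stops. Because $\max_iu_i\geq R$, some coordinate of $\zeta$ does reach $R$, and all coordinates stay above $\tau$.

Suppose that all the deviations are active. The empty program shows that $2\tau\bs1\in Z$. Applying Lemma~\ref{lem:relay} to each piece of $\zeta$ puts its endpoint in $Z$, contrary to \eqref{eq:Z}.

Suppose instead that there is only one deviation. Introduce one mutant type into each population, with share $1-e^{-2\tau}<\eta$, and use a single stage for this deviation. The replicator dynamic is then exactly $\dot x=g(x)$. By \eqref{eq:z}, $z$ follows $\zeta$ at speed $\phi\geq\eta^n(1-e^{-\tau})^n$. So a coordinate of $z$ reaches $R>\log(1/\eta)$, again a contradiction.\qed

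\subsection*{Proof of Theorem~\ref{thm:core}}

(i) Put $v=\pi(\bs a^*)$. Let population~$j$ consist of the type
\[
\theta_j(\bs a)=\begin{cases}1&\text{if }a_j=d_j\text{ or }\bs a=\bs a^*,\\0&\text{otherwise.}\end{cases}
\]
Then $\bs a^*$ is a Nash equilibrium, and we let $b$ select it. There are finitely many pairs $(H,\bs a_H)$. By the definition of the refined inner core, a large multiple of $\lambda$ satisfies inequality \eqref{eq:supp} for $H$ at every profile $(\bs a_H,\bs d_{-H})$. The inequality also holds at $\bs a^*$.

In a deviation $(H,\bs\sigma)$, each $j\notin H$ can secure utility~$1$ by playing $d_j$, and so receives it with probability one. Every pure profile in the support of $\bs\sigma$ is thus $\bs a^*$ or of the form $(\bs a_H,\bs d_{-H})$. The left side of \eqref{eq:supp} is affine in the payoff vector and the right side is convex. Hence \eqref{eq:supp} holds at $\bs\sigma$, and Theorem~\ref{thm:main} applies.

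(ii) Let $\lambda$ support the configuration. Given $H$ and $\bs a_H$, fix incumbent types for the players outside $H$, and let $\bs\sigma_{-H}$ be a Nash equilibrium among them when $\bs a_H$ is held fixed. This gives a deviation. Since $\bs d$ is a threat profile,
\begin{equation}\label{eq:chain}
\sum_{i\in H}\lambda_i\pi_i(\bs a_H,\bs d_{-H})\leq\sum_{i\in H}\lambda_i\pi_i(\bs a_H,\bs\sigma_{-H})\leq\sum_{i\in H}\lambda_iv_i.
\end{equation}

(iii) One inclusion is (i). For the other, take a supported configuration. Suppose that some $b_j(\bs\theta)$ is not pure. The highest action in its support is also a best reply for $\theta_j$. Substituting it gives a deviation of $N\setminus\{j\}$ that strictly benefits every member, contrary to \eqref{eq:supp}. So $v$ is a pure-payoff profile.

If \eqref{eq:ic} is an equality, then both inequalities in \eqref{eq:chain} are equalities. Strict monotonicity forces $\bs\sigma_{-H}=\bs d_{-H}$. Then \eqref{eq:supp} gives $\pi_j(\bs a_H,\bs d_{-H})=v_j$ for all $j\notin H$.\qed

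\subsection*{Proof of Theorem~\ref{thm:static}}

Suppose that the configuration is lottery stable. Given an entry and $\upsilon$, merge the mutants of each population into one indifferent type. In each match, use the distribution of $\tilde b$ obtained by drawing the original mutants from $\upsilon$. The incumbents' fitnesses are unchanged, and each merged type earns the average fitness of the types it replaces. If (S1) holds after merging, it holds before. If (S2) holds after merging, then either (S2) holds before, or some mutant earns less than that average and (S1) holds. So the configuration is infinite-order stable.

For the converse, call a lottery entry \emph{successful} if (S1) and (S2) both fail along a sequence of entry states whose size tends to zero.

\begin{lem}\label{lem:trace}
If there is a successful lottery entry whose lottery probabilities are algebraic, then the configuration is not infinite-order stable.
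\end{lem}

\begin{proof}
We may assume stability of order one. By Lemma~\ref{lem:const}, there is a fitness vector $v$. Let $J$ be the set of invaded populations. List the outcomes of all the lotteries by an index $k$. Outcome~$k$ is a profile $\bs\sigma^k$, played with probability $c_k>0$ in a specified match whose mutant roles form $H_k$.

Use the odds $t_j=\eps_j/(1-\eps_j)$. Call $(\varPi_s-v_i)/\prod_{j\neq i}(1-\eps_j)$ the \emph{score} of a type $s$ in population~$i$. It is the sum of the type's excess payoffs over its matches, where an incumbent opponent has weight $\mu_j(\theta_j)$ and a mutant opponent has weight $t_j\upsilon_j(s_j)$. In the lottery entry, let $U_i(t)$ be the score of the mutant in population $i\in J$. Let $U_\theta(t)$ be the score of an incumbent $\theta$, and put $\beta_i=\min_{\theta\in I_i}U_\theta$. Along a sequence $t^m\to0$, we have $U_i\geq\beta_i$ for all $i\in J$, and (S2) fails. Pass to a subsequence on which each $\beta_i$ has constant sign. Put $r_i=2$ if $\beta_i>0$, and $r_i=1/2$ otherwise.

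We claim that $\pi_i(\bs\sigma^k)=v_i$ whenever $H_k=\{i\}$. A higher payoff is impossible, because a lone mutant using $\bs\sigma^k$ in that match, and default play elsewhere, would violate stability of order one. A lower payoff for some $k$ would then give $U_i(0)<0=\beta_i(0)$, which contradicts $U_i(t^m)\geq\beta_i(t^m)$.

\smallskip\noindent\emph{Rational probabilities with algebraic averages.}
Let $\mathbb K\subset\R$ be the number field generated by the $c_k$. The algebra $W=\mathbb K\otimes_{\mathbb Q}\R$ is a finite product of copies of $\R$ and $\mathbb C$, and $\mathbb K$ is dense in it. Let $e$ be the unit of the factor corresponding to the inclusion $\mathbb K\subset\R$. The trace is $\R$-linear on $W$ and rational on $\mathbb K$. We have $e^2=e$, and $\Tr(ey)=y$ for $y\in\mathbb K$.

Choose $y_1,\dots,y_L\in\mathbb K$ to be the vertices of a small simplex in $W$ containing $e$ in its interior. Then $e=\sum_sp_sy_s$ in $W$, for some positive probabilities $p_s$. If the simplex is small enough, each real number $y_s=\Tr(ey_s)$ lies in $(1/2,2)$, and each number
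\[
P_k(\bs s)=\kappa\Tr\Bigl(c_k\prod_{i\in H_k}r_iy_{s_i}\Bigr),\qquad\bs s\in\{1,\dots,L\}^{H_k},
\]
is positive and rational. Here $\kappa>0$ is a rational number, small enough that $\sum_k\max_{\bs s}P_k(\bs s)<1$ and $2\kappa\sum_kc_k<1$. Let $q$ be a common denominator of all the $P_k(\bs s)$.

\smallskip\noindent\emph{The entry.}
Give each mutant in population $i\in J$ three independent attributes:
\begin{itemize}
\item an index $s$, with probability $p_s$;
\item a uniform label in $\mathbb Z/q\mathbb Z$;
\item a tag, equal to $k$ with probability $\kappa r_ic_k$ for each $k$ with $H_k=\{i\}$, and blank otherwise.
\end{itemize}
Each combination of attributes is a separate indifferent type. Consider a match with the mutant roles and incumbent types of outcome~$k$. If $|H_k|=1$, it plays $\bs\sigma^k$ when the mutant's tag is $k$. If $|H_k|\geq2$, it plays $\bs\sigma^k$ when the sum of the labels lies in a set of $qP_k(\bs s)$ residues. For each $\bs s$, choose these sets disjoint for different outcomes of the same match. Use default play in all remaining cases.

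Averaging over an opponent's index replaces $y_{s_j}$ by $e$ inside the trace. So if $|H_k|\geq2$, a mutant with index $s$ sees outcome~$k$ in the relevant matches with probability $\kappa c_ky_s\prod_{j\in H_k}r_j$. For every $k$, an incumbent sees it with probability $\kappa c_k\prod_{j\in H_k}r_j$. Matches with one mutant contribute nothing to that mutant's score. Hence, at odds $t_j=t_j^m/r_j$, an incumbent $\theta$ has score $\kappa U_\theta(t^m)$, and a mutant in population~$i$ with index $s$ has score $\kappa r_iy_sU_i(t^m)$.

By the choice of $r_i$, we have $r_iy_sU_i\geq r_iy_s\beta_i\geq\beta_i$, and the last inequality is strict unless $\beta_i=0$. Thus (S1) fails. If (S2) held, all incumbents in each population would have equal scores, and $U_i=\beta_i=0$ for all $i\in J$. Then (S2) would hold for the lottery entry at $t^m$, which is false. This one entry and this one $\upsilon$ therefore violate Definition~\ref{def:static}.
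\end{proof}

By Carath\'eodory's theorem, we may restrict every lottery to $n+1$ outcomes without changing its expected payoff vector. For each $J$, the successful lottery entries then form a set defined by a first-order formula over the reals. If the data are algebraic, so are the coefficients of this formula. By the Tarski--Seidenberg theorem \citep{BCR}, one can decide whether the set is empty, and if it is nonempty, it contains an algebraic point. Lemma~\ref{lem:trace} completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:trans}}

Take any configuration with outcome $(o,o)$, and introduce a mutant into every population. When the mutants of populations~1 and~2 meet an incumbent of population~3, let them play $(p,p)$ with probability $\xi/(1+\xi)$ and $(q,q)$ otherwise. Use default play elsewhere. The incumbents of population~3 earn $-\eps_1\eps_2$, and all other types earn $0$. So this lottery entry is successful. If $\xi$ is algebraic, Lemma~\ref{lem:trace} shows that the configuration is not infinite-order stable.

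Now take monomorphic incumbents, with $o$ strictly dominant in populations~1 and~2. Suppose that, for some entry and some $\upsilon$, both (S1) and (S2) fail along entry states of size tending to zero. We show that $\xi$ is algebraic.

Call a match \emph{nontrivial} if it does not play $(o,o)$, and let $\Phi$ be the total probability of such matches. Since (S2) fails, $\Phi>0$. Along a subsequence, the distribution of matches conditional on being nontrivial converges to some $\nu$. Every incumbent has fitness $O(\Phi)$, and (S1) fails. So every mutant $s$ in population~$i$ satisfies $x_i(s)\varPi_s/\Phi\geq-O(\eps_i)$. In the limit,
\begin{equation}\label{eq:nu}
\sum_{\bs s:\,s_i=s}\nu(\bs s)\,\pi_i(\tilde b(\bs s))\geq0\qquad\text{for all }i\text{ and all }s\in M_i.
\end{equation}

In a nontrivial match, the total payoff of the mutants is at most zero. It equals zero only if the mutant roles are exactly $\{1,2\}$ and the match plays $(p,p)$ or $(q,q)$. Indeed, if player~1 or player~2 is an incumbent, all three payoffs are negative. If both are mutants, then $\pi_3<0$, and $\pi_1+\pi_2<0$ unless their independent strategies coincide with probability one.

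Summing \eqref{eq:nu} over all mutants therefore shows that $\nu$ is concentrated on these matches, and that every inequality in \eqref{eq:nu} is an equality. Let $P$ and $Q$ be the $0$--$1$ matrices on $M_1\times M_2$ indicating where $(p,p)$ and $(q,q)$ are played against the incumbent of population~3. On these matches, $\nu$ is proportional to $\upsilon_1(s_1)\upsilon_2(s_2)$. Hence $P+Q\neq0$ and
\begin{equation}\label{eq:PQ}
(P-\xi Q)\upsilon_2=0,\qquad\upsilon_1^{\mathsf T}(P-\xi Q)=0,\qquad\upsilon_1^{\mathsf T}Q\upsilon_2>0.
\end{equation}
The last inequality follows from the first equation and the positivity of $\upsilon_1$ and $\upsilon_2$.

Suppose that $\xi$ is transcendental. The kernel of $P-\xi Q$ has a basis with entries in $\mathbb Q[\xi]$. By \eqref{eq:PQ}, some basis vector $y(\xi)$ has $\upsilon_1^{\mathsf T}Qy(\xi)\neq0$. Transcendence implies that $(P-XQ)y(X)=0$ identically in $X$. Differentiating at $X=\xi$ gives $(P-\xi Q)y'(\xi)=Qy(\xi)$. Multiplying on the left by $\upsilon_1^{\mathsf T}$ yields $\upsilon_1^{\mathsf T}Qy(\xi)=0$, a contradiction.\qed

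\end{document}
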